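# When is the pair-wise logit dynamic the myopic limit of a mean field game? Classification and sharp error bounds under periodic re-planning

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshioka and Tsujimura argued heuristically that their generalized pair-wise logit dynamic, with shape parameter $\kappa\in[0,1]$, is a myopic version of a mean field game with a suitably designed control cost. We determine how far this connection holds when players solve the game over a short horizon $h$, follow the solution for a time $\lambda h$, and then plan again. The utility is Lipschitz, and the cost may be any strongly convex function of a jump rate in $[0,1]$. For fixed $\lambda\in(0,1]$, the population converges as $h\to0$ to a pair-wise comparison dynamic, but the proposed cost never yields the dynamic for which it was designed. Some cost yields that dynamic if and only if either $\kappa=1$, or $\kappa=0$ and $\lambda=1-2^{-1/m}$ for an integer $m\ge1$. The proof uses the absence of zeros of the Riemann zeta function on the line of real part one. For $\kappa<1$ and small $\lambda$, we also find, up to constant factors, the least uniform error in the jump rate that any cost can achieve. Its worst-case exponential order is $\exp(-\pi^2/((1-\kappa)\lambda))$, whereas the proposed cost has an error of order $\lambda$.

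# 1. Introduction

## 1.1 Background

In an evolutionary game, such as the logit dynamic (Lahkar and Riedel, 2015), players react to their current utility. In a mean field game (MFG), they optimize against a forecast (Lasry and Lions, 2007). One expects the first model to emerge from the second as foresight shrinks, and two routes to this limit have been studied.

The first route sends a discount rate to infinity. Bertucci et al. (2019) and Bardi and Cardaliaguet (2021) analyzed it for continuously moving players, and Yoshioka (2024a, 2024b) applied it to generalized logit and replicator dynamics. In related work, Barreiro-Gomez and Park (2025) connected the forward equation of a finite-state MFG to evolutionary dynamics.

The second route is model predictive control, in which players repeatedly solve a problem with a short horizon. Degond et al. (2017) and Barker (2019) used it to derive best reply strategies. Yoshioka and Tsujimura (2024), cited below as YT, carried it over to jump processes. They introduced the generalized pair-wise logit (GPL) dynamic and designed a cost whose optimal feedback is its logit function. A formal short-horizon expansion then led them from the MFG to the GPL dynamic. They left a rigorous connection open (YT, Section 3.3).

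Model predictive control has two time scales: how far one plans and how long one follows the plan (e.g., Grüne et al., 2010). If the feedback is linear, their ratio only changes a constant in the limit. We show that for logit feedback it decides whether the connection exists.

## 1.2 Objective and contribution

Our objective is to find the best connection that any cost can provide. We keep the short-horizon objective of YT and let $\lambda\in(0,1]$ be the fraction of each plan that is executed. We assume a Lipschitz utility and a strongly convex cost that depends only on the jump rate, which lies in $[0,1]$. Our contributions are as follows.

First, we identify the myopic limit and prove convergence at rate $O(h)$. With the cost of YT, the distance to the GPL dynamic on bounded time intervals is $O(h+\lambda)$. This confirms their conclusion when $\lambda\to0$, but an error of order $\lambda$ persists for fixed $\lambda$.

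Second, we classify the cases in which another cost removes the error. For $\kappa=1$ this is always possible, and for $0<\kappa<1$ it is never possible. For the classical logit function, $\kappa=0$, it is possible exactly when

$$\lambda=1-2^{-1/m}=0.5,\ 0.2928\ldots,\ 0.2062\ldots,\ \ldots\qquad(m=1,2,3,\ldots).$$

In the negative cases, one linear utility rules out every cost, even if the cost may depend on $h$.

Third, for $\kappa<1$ and small $\lambda$, we prove a lower bound on the error of every cost and construct a cost that attains it up to a constant factor.

We know of no earlier result on the second or third question. Our main tool is the classical Mellin analysis of sums over geometric progressions and their log-periodic fluctuations (e.g., Flajolet et al., 1995).

**Section 2** defines the model and gives its limit. **Section 3** contains the classification and the error bounds. **Section 4** gives two applications, and **Section 5** concludes. The proofs of the **Propositions** and of **Lemma 1** are in **Appendix A**.

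# 2. Mathematical model

## 2.1 Preliminary setting

The action space is $\Omega=[0,1]$. Let $\mathcal P$ be the set of probability measures on $\Omega$, with the total variation norm $\|\cdot\|$. For a measurable jump rate $r:\Omega^2\to[0,1]$, set

$$Q[r]\mu(\mathrm dx)=\Big(\int_\Omega r(y,x)\,\mu(\mathrm dy)\Big)\mathrm dx-\Big(\int_\Omega r(x,y)\,\mathrm dy\Big)\mu(\mathrm dx).\tag{1}$$

This expression is bilinear, and $\|Q[r]\mu\|\le2\|r\|_\infty\|\mu\|$. The equation $\dot\nu=Q[r_t]\nu$ is the forward equation of a Markov process, so it preserves $\mathcal P$ and does not increase distances. By Duhamel's formula, two solutions with the same initial value in $\mathcal P$ satisfy

$$\|\nu^1_t-\nu^2_t\|\le2\int_0^t\|r^1_s-r^2_s\|_\infty\,\mathrm ds.\tag{2}$$

The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$. Unless stated otherwise, these constants and the meaning of "small $\lambda$" depend only on $\kappa$.

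## 2.2 Utility, logit function, and cost

A *utility* is a function $U:\Omega\times\mathcal P\to\mathbb R$ such that, for some $L>0$,

$$|U(x,\mu)-U(y,\nu)|\le L\big(|x-y|+\|\mu-\nu\|\big).\tag{3}$$

It is *private* if it does not depend on $\mu$. Write $\Delta U_\mu(x,y)=U(y,\mu)-U(x,\mu)$. A Lipschitz function $a:\mathbb R\to[0,1]$, called a *protocol*, defines the pair-wise comparison dynamic

$$\dot\mu=Q[a(\Delta U_\mu)]\mu,\qquad\mu(0)=\mu_0\in\mathcal P.\tag{4}$$

Fix a noise intensity $\eta>0$ and $\kappa\in[0,1]$. The GPL dynamic is (4) with $a=S$, where

$$S(z)=\frac1{1+e_\kappa(-z/\eta)},\qquad e_\kappa(z)=\big(\kappa z+\sqrt{1+\kappa^2z^2}\big)^{1/\kappa},\qquad e_0(z)=e^z.\tag{5}$$

We have $S(z)+S(-z)=1$ and $S'=S(1-S)/\sqrt{\eta^2+\kappa^2z^2}$.

A *cost* is a lower semicontinuous, strongly convex function $F:[0,1]\to[0,+\infty]$ with $\min F=0$. Its Hamiltonian and optimal feedback are

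$$H(z)=\max_{0\le u\le1}\{uz-F(u)\},\qquad\sigma=H'.\tag{6}$$

Then $H(0)=0$, and $\sigma:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz. By convex duality, every such $\sigma$ comes from exactly one cost. The cost designed in YT, Eq. (35), is the one with $\sigma=S$. We denote it by $F_\kappa$.

## 2.3 Mean field game with re-planning

Fix $h>0$ and $\lambda\in(0,1]$, and set

$$q=1-\lambda,\qquad t_k=k\lambda h\quad(k=0,1,\ldots).$$

At time $t_k$, each player chooses the rates $u_s(y)$ at which her action $X_s$ jumps to $y$. Given the population flow $\nu$, she maximizes the objective of YT, Eq. (39):

$$\mathbb E\Big[-\int_{t_k}^{t_k+h}\!\!\int_\Omega F(u_s(y))\,\mathrm dy\,\mathrm ds+\frac1h\int_{t_k}^{t_k+h}U(X_s,\nu_s)\,\mathrm ds\Big].\tag{7}$$

The corresponding MFG system on $[t_k,t_k+h]$ is

$$-\partial_t\Phi(t,x)=\int_\Omega H\big(\Phi(t,y)-\Phi(t,x)\big)\,\mathrm dy+\frac1hU(x,\nu_t),\qquad\Phi(t_k+h,\cdot)=0,\tag{8}$$

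$$\dot\nu_t=Q[r_t]\nu_t,\qquad r_t(x,y)=\sigma\big(\Phi(t,y)-\Phi(t,x)\big),\qquad\nu_{t_k}=\mu^h(t_k).\tag{9}$$

Solutions are $C^1$ paths with values in $C(\Omega)\times\mathcal P$. Starting from $\mu^h(0)=\mu_0$, we define the *executed flow* by $\mu^h(t)=\nu_t$ on $[t_k,t_{k+1}]$. At time $t_{k+1}$ the rest of the plan is discarded, and a new game begins.

## 2.4 Well-posedness and myopic limit

Define the averaged protocol

$$a_{F,\lambda}(z)=\frac1\lambda\int_q^1\sigma(\theta z)\,\mathrm d\theta=\frac{H(z)-H(qz)}{\lambda z},\tag{10}$$

where the last expression applies for $z\ne0$.

***Proposition 1***

*Let $U$ be a utility, $F$ a cost whose feedback has Lipschitz constant $\Lambda$, and $T>0$. There are $h_0,C_1>0$, depending only on $L,\Lambda,T$, with the following property. For $h\le h_0$, $\lambda\in(0,1]$, and $\mu_0\in\mathcal P$, each system (8)–(9) has a unique solution, and*

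$$\sup_{0\le t\le T}\|\mu^h(t)-\bar\mu(t)\|\le C_1h,\tag{11}$$

*where $\bar\mu$ is the unique solution of (4) with $a=a_{F,\lambda}$. If $U$ is private, then (8)–(9) is uniquely solvable for every $h>0$.*

The variable $\theta$ in (10) is the fraction of the horizon that remains. A player who jumps at that moment collects only this fraction of the utility difference in (7).

# 3. Connection to the GPL dynamic

## 3.1 Measuring the error

From now on, $\mu$ denotes the solution of the GPL dynamic with the same utility and initial value as $\mu^h$. Set

$$\varepsilon(F,\lambda)=\sup_{z\in\mathbb R}|a_{F,\lambda}(z)-S(z)|,\qquad E_\kappa(\lambda)=\inf_F\varepsilon(F,\lambda).\tag{12}$$

Multiplying $F$ by $\eta$ replaces $\sigma(z)$ with $\sigma(z/\eta)$, so $E_\kappa(\lambda)$ does not depend on $\eta$. The next result shows that $\varepsilon$ controls the error in the population from both sides.

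***Proposition 2***

*(a) In the setting of Proposition 1,*

$$\sup_{0\le t\le T}\|\mu^h(t)-\mu(t)\|\le C_1h+2Te^{(2+L/\eta)T}\,\varepsilon(F,\lambda).\tag{13}$$

*(b) Let $\mu_0=\delta_0$. For every cost $F$, every $h>0$, and every $\lambda\in(0,1]$,*

$$\sup_{U\ \mathrm{private}}\|\mu^h(1)-\mu(1)\|\ge\frac2e\Big(\varepsilon(F,\lambda)-\frac{2h}\lambda\Big).\tag{14}$$

*(c) The cost of YT satisfies $\varepsilon(F_\kappa,\lambda)\asymp\lambda$ for $\lambda\in(0,1]$.*

## 3.2 Exact connection

A cost *realizes* the GPL dynamic at $\lambda$ if $\|\mu^h(t)-\mu(t)\|\to0$ as $h\to0$ for every utility, initial value, and time. The following classification is our first main result.

***Proposition 3***

*Let $\kappa\in[0,1]$, $\eta>0$, and $\lambda\in(0,1]$. A realizing cost exists exactly in the following two cases. It is then unique and has the Hamiltonian shown.*

*(a) $\kappa=1$ and $\lambda$ is arbitrary. With the convention $0^0=1$,*

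$$H(z)=\frac z2+\frac\lambda2\sum_{n=0}^\infty\Big(\sqrt{\eta^2+q^{2n}z^2}-\eta\Big).\tag{15}$$

*(b) $\kappa=0$ and $\lambda=1-2^{-1/m}$ for an integer $m\ge1$. Here*

$$H(z)=\frac z2+\lambda\sum_{n=0}^{m-1}\Big(q^nz\coth\frac{q^nz}\eta-\eta\Big).\tag{16}$$

*In every other case there is $Z>0$ with the following property. For $U(x)=-Zx$ and $\mu_0=\delta_0$, no sequence of horizons $h_n\to0$ and costs $F^{(n)}$ makes $\mu^{h_n}(t)$ converge weakly to $\mu(t)$ for all $t\in[0,1]$.*

The mechanism is as follows. The equation $a_{F,\lambda}=S$ has only one candidate solution $H$, a sum over the geometric progression $q^nz$. If $\kappa<1$ and $\lambda<1$, this sum approaches a periodic function of $\ln|z|$ as $z\to-\infty$. Since $H'$ is a jump rate, $H$ must be monotone, so the periodic function must be constant.

## 3.3 Best approximate connection

For $0\le\kappa<1$ and $0<\lambda<1$, the size of the periodic fluctuation is measured by the quantity $A$ below:

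$$M(t)=\int_0^\infty\frac{z^{it}}{1+e_\kappa(z)}\,\mathrm dz,\qquad\tau=\frac{2\pi}{\ln(1/q)},\qquad A=\sup_{k=1,2,\ldots}|M(k\tau)|.\tag{17}$$

***Lemma 1***

*(a) $A=0$ if and only if $\kappa=0$ and $q=2^{-1/m}$ for an integer $m\ge1$.*

*(b) For small $\lambda$, we have $\sum_{k\ge1}k^2|M(k\tau)|\le CA$.*

*(c) For small $\lambda$,*

$$e^{\pi^2/\lambda}A\asymp\begin{cases}\lambda^{-1/2}\,\big|\sin(\tfrac12\tau\ln2)\,\zeta(1+i\tau)\big|&(\kappa=0),\\ 1&(1/6\le\kappa<1/2),\\ \lambda^{1/2}&(\kappa=1/2),\\ \lambda^{3/2}&(1/2<\kappa<1),\end{cases}\tag{18}$$

*where $\zeta$ is the Riemann zeta function. For $0<\kappa<1/6$, the left-hand side is bounded and does not tend to zero as $\lambda\to0$.*

Our second main result gives matching bounds on the least error.

***Proposition 4***

*Let $0\le\kappa<1$. For small $\lambda$,*

$$E_\kappa(\lambda)\asymp\begin{cases}A/\ln(1/A)&(\kappa=0),\\ \big(A/\lambda^{2\kappa}\big)^{1/(1-\kappa)}&(0<\kappa<1),\end{cases}\tag{19}$$

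*where the right-hand side is read as zero if $A=0$. In particular,*

$$\limsup_{\lambda\to0}\ \lambda\ln E_\kappa(\lambda)=-\frac{\pi^2}{1-\kappa},\tag{20}$$

*and this is a limit if $\kappa\ge1/6$.*

## 3.4 Comparison and discussion

Redesigning the cost therefore reduces the error from order $\lambda$ to the exponentially small quantity (19), and no further. By (14), for fixed $\lambda$ a lower bound of the same order holds for the executed flows as $h\to0$, however the cost is tuned to $h$.

***Remark 1:*** The expansion in YT, Eq. (40), writes the control without time dependence and replaces the time average of the utility by its value at the end of the horizon. That replacement changes the objective by $O(h)$, which is also the size of the part that the player controls. Our results concern the objective (7) itself, optimized over time-dependent controls.

***Remark 2:*** Other objectives can behave differently. If the utility term in (7) is replaced by the terminal reward $U(X_{t_k+h},\nu_{t_k+h})$, the proof of **Proposition 1** applies with $\theta\equiv1$. The cost $F_\kappa$ then gives the GPL dynamic for every $\lambda$. We make no negative claim about large-discount limits.

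# 4. Applications

## 4.1 Games played back to back

Let $\lambda=1$, so that each plan is carried out in full and $a_{F,1}(z)=H(z)/z$.

The cost $F_{1/2}(u)=\eta\big(1-2\sqrt{u(1-u)}\big)$ has $H(z)=\frac12\big(z+\sqrt{z^2+4\eta^2}\big)-\eta$. This is (15) with $2\eta$ in place of $\eta$. Thus the cost designed for $\kappa=1/2$ produces exactly the GPL dynamic with $\kappa=1$ and twice the noise. A shape parameter fitted to observed behavior need not be that of the underlying cost.

For $\kappa=0$, the obstruction is numerically visible. Take $\eta=1$ and $g(z)=z/(1+e^z)$. For any cost, the function $z\,a_{F,1}(-z)=-H(-z)$ is nondecreasing on $[0,\infty)$ and lies within $z\,\varepsilon(F,1)$ of $g$. Hence

$$E_0(1)\ge\frac{g(1.1)-g(4.5)}{1.1+4.5}>0.04.$$

The stationary states can differ much more. For general $\eta$, the cost $F_0$ gives

$$a_{F_0,1}(-z)=\frac\eta z\ln\frac2{1+e^{-z/\eta}}\ge\frac\eta{3z}\qquad(z\ge\eta).$$

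Let $U(x)=-x$, let $\bar\mu$ be a stationary state of the limit dynamic, and let $\eta\le x<1$. The flux into $[0,x]$ is at most $x$, and the flux out of it is at least $\bar\mu([0,x])\int_x^1a_{F_0,1}(-y)\,\mathrm dy$. Therefore

$$\bar\mu([0,x])\le\frac{3x}{\eta\ln(1/x)}.$$

At $x=\eta\sqrt{\ln(1/\eta)}$, this bound tends to zero with $\eta$. The stationary density of the GPL dynamic is proportional to $e^{-y/\eta}$, and its mass on the same interval tends to one. The distance between the two stationary states thus tends to its largest possible value, 2.

## 4.2 Logit equilibria

One may ask only for the correct stationary states. A *logit equilibrium* is a measure $\nu\in\mathcal P$ with density proportional to $e^{U(x,\nu)/\eta}$. Consider symmetric costs, $F(u)=F(1-u)$, which include all those in YT.

***Proposition 5***

*Fix $\lambda\in(0,1]$. There is a symmetric cost whose limit dynamic leaves every logit equilibrium of every utility stationary if and only if $\lambda=1-2^{-1/m}$ for an integer $m\ge1$.*

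# 5. Conclusion

For the objective (7) with periodic re-planning, the myopic limit averages the optimal feedback over the executed part of the horizon. Within our class of costs, we determined when this average can equal the generalized logit function. For small $\lambda$, we also determined how close it can come otherwise. The classification is discontinuous in $\kappa$ at both ends of $[0,1]$, although the GPL dynamic itself is continuous in $\kappa$ (YT, Proposition 2). Random re-planning times would lead to other averages, for which the classification remains open.

# Appendix A. Proofs

***Proof of Proposition 1***

***First step: solvability.*** Given a continuous path $\nu$ in $\mathcal P$, equation (8) is a Lipschitz differential equation in $C(\Omega)$ and has a unique solution. Equation (9) then defines a new path.

Suppose that two input paths are at uniform distance $d$. Since $H$ is 1-Lipschitz, Gronwall's lemma gives $\|\Phi^1-\Phi^2\|_\infty\le e^{2h}Ld$. By (2), the output paths are at distance at most $4he^{2h}\Lambda Ld$. The map is therefore a contraction for small $h$. If $U$ is private, the map is constant for every $h$.

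The protocol $a=a_{F,\lambda}$ is $\Lambda$-Lipschitz. The same use of (2) on successive short intervals shows that (4) has a unique global solution in $\mathcal P$.

***Second step: the executed rates.*** Fix $x,y$ and set $D(t)=\Phi(t,y)-\Phi(t,x)$. Because $0\le H'\le1$, subtracting (8) at the two points gives

$$-\dot D=-\omega(t)D+h^{-1}\Delta U_{\nu_t}(x,y)$$

with $0\le\omega\le1$. Hence

$$D(t)=\frac1h\int_t^{t_k+h}\exp\Big(-\int_t^s\omega\Big)\Delta U_{\nu_s}(x,y)\,\mathrm ds.\tag{21}$$

Put $z=\Delta U_{\mu^h(t_k)}(x,y)$ and $\theta=(t_k+h-t)/h$. We have $|z|\le L$ and $\|\nu_s-\mu^h(t_k)\|\le2h$, so $|D(t)-\theta z|\le5Lh$. On $[t_k,t_{k+1}]$, the variable $\theta$ runs through $[q,1]$. The time average $\bar r_k$ of $r_t$ over this interval therefore satisfies

$$|\bar r_k(x,y)-a(z)|\le5\Lambda Lh.\tag{22}$$

***Third step: convergence.*** The field $I(\nu)=Q[a(\Delta U_\nu)]\nu$ is bounded by 2 and has Lipschitz constant at most $2+4\Lambda L$ on $\mathcal P$. By (9) and (22),

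$$\big\|\mu^h(t_{k+1})-\mu^h(t_k)-\lambda h\,I(\mu^h(t_k))\big\|\le2(\lambda h)^2+10\Lambda L\lambda h^2.$$

The same expression for $\bar\mu$ is at most $(2+4\Lambda L)(\lambda h)^2$. Thus $d_k=\|\mu^h(t_k)-\bar\mu(t_k)\|$ satisfies

$$d_{k+1}\le(1+C'\lambda h)d_k+C'\lambda h^2,\qquad d_0=0,$$

where $C'$ depends only on $\Lambda L$. This gives $d_k\le he^{C'T}$ for $t_k\le T$. Both flows have speed at most 2, and (11) follows. □

***Proof of Proposition 2***

(a) Since $S'\le1/(4\eta)$, the GPL field has Lipschitz constant at most $2+L/\eta$. It differs from $I$ by at most $2\varepsilon(F,\lambda)$. Gronwall's lemma and (11) give (13).

(b) We first obtain an estimate that is uniform in the cost. Let $U$ be private, $z=U(y)-U(x)$, and $a=a_{F,\lambda}$. By (21), $D(t)$ lies between $e^{-h}\theta z$ and $\theta z$. Since $\sigma$ is monotone, $\bar r_k(x,y)$ lies between $a(e^{-h}z)$ and $a(z)$. For $z\ne0$,

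$$|za'(z)|=\frac1\lambda\int_q^1\theta|z|\,\sigma'(\theta z)\,\mathrm d\theta\le\frac{|\sigma(z)-\sigma(qz)|}\lambda\le\frac1\lambda.$$

Hence $|\bar r_k(x,y)-a(z)|\le h/\lambda$. Allowing for one incomplete interval, the executed rates satisfy

$$\Big|\int_0^tr_s(x,y)\,\mathrm ds-t\,a\big(U(y)-U(x)\big)\Big|\le\frac{2h}\lambda\qquad(0\le t\le1).\tag{23}$$

Now take $U(y)=z\min\{ny,1\}$ with any $z\in\mathbb R$. By (1),

$$\mu^h(1)(\{0\})=\exp\Big(-\int_0^1\!\!\int_\Omega r_s(0,y)\,\mathrm dy\,\mathrm ds\Big),\qquad\mu(1)(\{0\})=\exp\Big(-\int_\Omega S(U(y))\,\mathrm dy\Big).$$

Both exponents lie in $[-1,0]$, so

$$\|\mu^h(1)-\mu(1)\|\ge\frac2e\Big(\Big|\int_\Omega(a-S)(U(y))\,\mathrm dy\Big|-\frac{2h}\lambda\Big).$$

Letting $n\to\infty$ and taking the supremum over $z$ proves (14).

(c) The function $zS'(z)$ is bounded, so $|S(z)-S(\theta z)|\le C\ln(1/\theta)$. The upper bound follows from $\int_q^1\ln(1/\theta)\,\mathrm d\theta\le\lambda^2$. For the lower bound, insert $S(\eta)-S(\theta\eta)\ge c(1-\theta)$ into (10). □

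***Proof of Lemma 1***

Note that $\tau\asymp1/\lambda$ and $\pi\tau/2=\pi^2/\lambda+O(1)$ for small $\lambda$.

***The case $\kappa=0$.*** We use three classical facts (Titchmarsh, 1986, Chapters II and III):

- For $\operatorname{Re}w>0$, $\int_0^\infty z^{w-1}(1+e^z)^{-1}\,\mathrm dz=\Gamma(w)(1-2^{1-w})\zeta(w)$.
- For real $t\ne0$, $\zeta(1+it)\ne0$. This is the theorem of Hadamard and de la Vallée Poussin.
- As $t\to\infty$, both $|\zeta(1+it)|$ and its reciprocal are $O(\ln^7t)$.

Since $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$, the first fact gives

$$|M(t)|=2\Big(\frac{\pi t}{\sinh\pi t}\Big)^{1/2}\big|\sin(\tfrac12t\ln2)\big|\,|\zeta(1+it)|\qquad(t>0).$$

By the second fact, $M(\tau)=0$ exactly when $\tau\ln2=2\pi m$ for an integer $m\ge1$, that is, when $q=2^{-1/m}$. All $M(k\tau)$ then vanish, which proves (a).

The third fact and $|\sin kx|\le k|\sin x|$ give, for large $\tau$ and $k\ge2$,

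$$|M(k\tau)|\le Ck^{3/2}\ln^{14}(k\tau)\,e^{-(k-1)\pi\tau/2}\,|M(\tau)|.$$

This proves (b) and (c).

***The case $0<\kappa<1$.*** Put $p=1/\kappa>1$. Then

$$M(t)=\kappa^{-1-it}\int_0^\infty w^{it}\beta(w)\,\mathrm dw,\qquad\beta(w)=\frac1{1+\exp(p\operatorname{arsinh}w)}.$$

Consider the sector $0<\arg w<3\pi/4$, with the arc $\{ie^{iv}:0\le v\le\pi/4\}$ removed. This domain is simply connected and excludes $\pm i$, so $\operatorname{arsinh}$ continues analytically to it from the positive axis. At infinity, $\operatorname{arsinh}w=\ln2w+o(1)$, and hence $\beta(w)=O(|w|^{-p})$.

The denominator of $\beta$ vanishes only if $\operatorname{arsinh}w=i\kappa\pi j$ with $j$ odd. This forces $w=i\sin(\kappa\pi j)$. On the segment from $0$ to $i$, our branch is the principal one. The poles therefore correspond to the finite set

$$J=\{j\text{ odd}:1\le j<p/2\}.$$

They are simple, with residues $-\kappa\cos(\kappa\pi j)$.

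Near $w=i$, write $\operatorname{arsinh}w=i\pi/2+\xi$, so that $w=i\cosh\xi$. On the arc, $\cosh\xi=e^{iv}$ and $\xi^2\sim2iv$ as $v\to0$. The two sides of the arc carry opposite values of $\xi$. Up to sign, the jump of $\beta$ across the arc is thus

$$\frac{\sinh p\xi}{\cos(\pi p/2)+\cosh p\xi}\sim c_*v^{\gamma-1}\qquad(v\to0),$$

with a complex constant $c_*\ne0$. Here $\gamma=1/2$ if $p/2$ is an odd integer, and $\gamma=3/2$ otherwise. Also, $\beta=O(|w-i|^{-1/2})$, so a shrinking circle about $i$ contributes nothing to a contour integral.

Apply the residue theorem, using $|w^{it}|=e^{-t\arg w}$. The ray $\arg w=3\pi/4$ contributes $O(e^{-3\pi t/4})$. By Watson's lemma, the arc contributes a term of modulus $\asymp t^{-\gamma}e^{-\pi t/2}$. For large $t$, we obtain

$$\kappa^{it}e^{\pi t/2}M(t)=-2\pi i\sum_{j\in J}\cos(\kappa\pi j)\,(\sin\kappa\pi j)^{it}+\rho(t),\qquad|\rho(t)|\asymp t^{-\gamma}.\tag{24}$$

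If $\kappa\ge1/2$, then $J$ is empty and $|M(t)|\asymp t^{-\gamma}e^{-\pi t/2}$. If $1/6\le\kappa<1/2$, then $J=\{1\}$ and $|M(t)|\asymp e^{-\pi t/2}$. In both cases (a)–(c) follow.

Finally, let $\kappa<1/6$. Then (24) gives $|M(t)|\le Ce^{-\pi t/2}$. Put $k_0=6^{|J|}$. By Dirichlet's simultaneous approximation theorem, for each $t$ there is an integer $1\le k\le k_0$ such that every $(\sin\kappa\pi j)^{ikt}$, $j\in J$, has real part at least $1/2$. The coefficients $\cos(\kappa\pi j)$ are positive, so for large $t$ this $k$ satisfies

$$|M(kt)|\ge ce^{-\pi kt/2}.\tag{25}$$

Taking $t$ to be a large multiple of $\tau$ proves (a). Taking $t=\tau$ gives $A\ge ce^{-\pi k_0\tau/2}$ for small $\lambda$. The terms with $k>k_0$ in (b) then sum to at most $CA$, and the others sum to at most $k_0^3A$. Lastly, (25) supplies arbitrarily large values $\tau=kt$ with $A\ge ce^{-\pi\tau/2}$, which proves (c). □

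***Notation for the next two proofs***

Dividing $F$ and $U$ by $\eta$ leaves the executed flow unchanged, so we take $\eta=1$. For any nondecreasing $\sigma:\mathbb R\to[0,1]$, define $a$ by (10) and set $K(z)=\int_0^z\sigma(-w)\,\mathrm dw$ for $z\ge0$. The function $K$ is nondecreasing and concave. Telescoping the identity $K(z)-K(qz)=\lambda z\,a(-z)$ gives

$$K(z)=\lambda\sum_{n\ge0}q^nz\,a(-q^nz).\tag{26}$$

Put $b(z)=S(-z)$ and $g(z)=zb(z)$. The candidate corresponding to $a=S$ is

$$K_*(z)=\lambda\sum_{n\ge0}g(q^nz).\tag{27}$$

Let $\kappa<1$. For $j=0,1,2$, the function $z^jg^{(j)}(z)$ is $O(z)$ at zero. At infinity it decays exponentially if $\kappa=0$, and is $O(z^{1-p})$ if $p=1/\kappa<\infty$. Indeed, in the latter case $g(z)=(2\kappa)^{-p}z^{1-p}\psi(z^{-2},z^{-p})$ for large $z$, where $\psi$ is analytic and $\psi(0,0)=1$. Differentiation also shows that there is $z_0\ge1$ such that, for $z\ge z_0$,

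$$g''(z)\asymp z^{-1-p}\quad(\kappa>0),\qquad g''(z)\asymp ze^{-z}\quad(\kappa=0).\tag{28}$$

If in addition $\lambda<1$, we can write

$$K_*=P-R,\qquad P(z)=\lambda\sum_{n\in\mathbb Z}g(q^nz),\qquad R(z)=\lambda\sum_{n\ge1}g(q^{-n}z).\tag{29}$$

These series can be differentiated twice term by term, and $R,R',R''\to0$ at infinity. The function $u\mapsto P(e^u)$ has period $\ell=\ln(1/q)$. Unfolding the sum gives its Fourier coefficients:

$$\frac1\ell\int_0^\ell P(e^u)e^{ik\tau u}\,\mathrm du=\frac\lambda\ell\int_{\mathbb R}g(e^u)e^{ik\tau u}\,\mathrm du=\frac\lambda\ell M(k\tau).\tag{30}$$

***Proof of Proposition 3***

***First step: existence.*** For $\kappa=1$, we have $zS(z)=\frac12\big(z+\sqrt{1+z^2}-1\big)$. The function (15) therefore satisfies $H(z)-H(qz)=\lambda zS(z)$. Termwise differentiation gives $0\le H'\le1$ and $0\le H''\le1/2$.

For $\kappa=0$ and $q^m=1/2$, the sum in (16) telescopes. The classical identity $2\coth z-\coth(z/2)=\tanh(z/2)$ gives

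$$H(z)-H(qz)=\frac{\lambda z}2+\lambda\Big(z\coth z-\frac z2\coth\frac z2\Big)=\frac{\lambda z}2\Big(1+\tanh\frac z2\Big)=\lambda zS(z).$$

The second derivative of $z\coth z$ is $2(z\coth z-1)/\sinh^2z$, which is nonnegative and bounded. Its first derivative tends to $\pm1$ at $\pm\infty$. Since $\lambda\sum_{n<m}q^n=1/2$, the function $H'$ is Lipschitz and increases from 0 to 1.

In both cases $H$ is the Hamiltonian of a cost with $a_{F,\lambda}=S$. By **Proposition 1**, this cost realizes the GPL dynamic.

***Second step: the flow determines the protocol.*** Let $U(x)=-Zx$ with $Z\ne0$, and let $\mu_0=\delta_0$. Suppose that horizons $h_n\to0$ and costs $F^{(n)}$ give weak convergence to $\mu(t)$ for every $t\in[0,1]$. By Helly's theorem, a subsequence of the feedbacks converges pointwise to a nondecreasing $\sigma:\mathbb R\to[0,1]$. The averaged protocols $a_n$ then converge pointwise to the corresponding $a$, which is continuous away from zero.

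Take $f\in C(\Omega)$ with $f(0)=0$ and $|f|\le1$. From (9), (23), and $\|\mu^{h_n}(s)-\delta_0\|\le2s$, we obtain

$$\Big|\int f\,\mathrm d\mu^{h_n}(t)-t\int_\Omega a_n(-Zy)f(y)\,\mathrm dy\Big|\le2t^2+\frac{2h_n}\lambda.$$

The same estimate holds for $\mu$ and $S$ without the last term. Letting $n\to\infty$ gives

$$\Big|\int_\Omega(a-S)(-Zy)f(y)\,\mathrm dy\Big|\le4t\qquad(0<t\le1).$$

Hence $a(-Zy)=S(-Zy)$ for $0<y\le1$.

For a fixed realizing cost, this applies to every $Z\ne0$, so $a_{F,\lambda}=S$. Telescoping (10) then determines $H$, which proves uniqueness.

***Third step: the obstruction.*** Suppose that neither (a) nor (b) holds, so that $\kappa<1$. We claim that $K_*$ fails to be nondecreasing.

If $\lambda=1$, then $K_*=g$ is positive on $(0,\infty)$ and tends to zero at infinity, which proves the claim. If $\lambda<1$, then $K_*(q^{-n}z)\to P(z)$ for every $z>0$. Were $K_*$ nondecreasing, this limit would be independent of $z$. Then (30) would give $A=0$, contrary to **Lemma 1**(a).

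Choose $Z>0$ such that $K_*$ fails to be nondecreasing on $[0,Z]$. If weak convergence held for this $Z$, the second step and (26) would give $K=K_*$ on $[0,Z]$. This is impossible because $K$ is nondecreasing. □

***Proof of Proposition 4***

We may assume $A>0$, since otherwise **Lemma 1**(a) and **Proposition 3**(b) give $E_\kappa(\lambda)=0$. We take $\lambda\le1/2$ small. By **Lemma 1**(c), $A$ tends to zero faster than every power of $\lambda$.

***First step: two estimates.*** We have

$$z^2R''(z)=\lambda\sum_{n\ge1}(q^{-n}z)^2g''(q^{-n}z).$$

By (28), for $z\ge z_0$,

$$z^2R''(z)\asymp z^{1-p}\quad(\kappa>0),\qquad ce^{-2z}\le z^2R''(z)\le Ce^{-z/2}\quad(\kappa=0).\tag{31}$$

For $\kappa>0$, this follows from $\lambda\sum_{n\ge1}q^{n(p-1)}\asymp1$. For $\kappa=0$, the lower bound comes from the terms with $q^{-n}\le2$, of which there are at least $c/\lambda$. The upper bound follows from $w^2g''(w)\le Ce^{-w/2}$ and $q^{-n}\ge1+n\lambda$.

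Let $\bar P=(\lambda/\ell)M(0)$ and $\tilde P=P-\bar P$. Each nonconstant Fourier coefficient of $P(e^u)$ has modulus at most $\frac12(\max P-\min P)$, and $\lambda\le\ell\le2\lambda$. Thus (30) and **Lemma 1**(b) give

$$\max P-\min P\ge A,\qquad|z^j\tilde P^{(j)}(z)|\le C\lambda^{-j}A\quad(j=0,1,2).\tag{32}$$

Define

$$Z_*=(A/\lambda^2)^{-1/(p-1)}\quad(\kappa>0),\qquad Z_*=\ln(1/A)\quad(\kappa=0).$$

Then $Z_*\to\infty$ as $\lambda\to0$, and (19) is the statement $E_\kappa(\lambda)\asymp A/Z_*$.

***Second step: lower bound.*** Let $F$ be any cost and put $\varepsilon=\varepsilon(F,\lambda)$. By (26) and (27),

$$|K(z)-K_*(z)|\le\varepsilon z.\tag{33}$$

By (31), a sufficiently large constant multiple $Z$ of $Z_*$ satisfies $\lambda^2\sup_{z\ge Z}z^2R''(z)\le A$.

Choose a maximum point $z_1\in[Z,Z/q]$ of $P$ and a minimum point $z_2\in[z_1,z_1/q]$. For a function $f$, let $\mathcal Lf$ be the value at $z_2$ of its chord over $[z_1,z_1/q]$, minus $f(z_2)$. This interval lies in $[Z,4Z]$ and has length at most $2\lambda z_1$.

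Both endpoints maximize $P$, so $\mathcal LP\ge A$ by (32). The error bound for linear interpolation gives

$$\mathcal LR\le\frac{(2\lambda z_1)^2}8\max_{[z_1,z_1/q]}R''\le\frac A2.$$

Hence $\mathcal LK_*\ge A/2$. On the other hand, $\mathcal LK\le0$ by concavity, so (33) gives $\mathcal LK_*\le8\varepsilon Z$. Therefore $\varepsilon\ge A/(16Z)$.

***Third step: upper bound.*** We remove the fluctuation before it can destroy concavity. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Now let $Z$ be a small constant multiple of $Z_*$, and set

$$\widehat K(z)=K_*(z)-\chi(z/Z)\tilde P(z).$$

For small $\lambda$ we have $Z\ge z_0$. On $[0,z_0]$,

$$\widehat K''(z)=\sum_{n\ge0}(q^n-q^{n+1})\,q^ng''(q^nz).$$

This is a Riemann sum of mesh $\lambda$ for $\int_0^1\theta g''(\theta z)\,\mathrm d\theta=b'(z)$. Since $b'<0$ on $[0,z_0]$, the sum is negative there for small $\lambda$.

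For $z\ge z_0$, write $\widehat K=\bar P+(1-\chi(z/Z))\tilde P-R$. By (32),

$$z^2\widehat K''(z)\le C\lambda^{-2}A\,\mathbf 1_{\{z\le2Z\}}-z^2R''(z).$$

By (31), the right-hand side is negative if the constant $Z/Z_*$ is small enough. For $\kappa=0$, the choice $Z=Z_*/8$ works because $ce^{-4Z}=cA^{1/2}>C\lambda^{-2}A$.

Thus $\widehat K$ is concave with bounded second derivative. Moreover, $\widehat K'(0)=g'(0)=1/2$ and $\widehat K'(\infty)=0$. The formulas

$$\sigma(-z)=\widehat K'(z),\qquad\sigma(z)=1-\widehat K'(z)\qquad(z\ge0)$$

therefore define the feedback of a cost $F$. Since $\tilde P(qz)=\tilde P(z)$, for $z>0$ we have

$$|a_{F,\lambda}(-z)-S(-z)|=\frac{|\chi(z/Z)-\chi(qz/Z)|\,|\tilde P(z)|}{\lambda z}\le\frac{CA}Z.$$

For both protocols, the values at $z$ and $-z$ sum to one, so the same bound holds on all of $\mathbb R$. This proves (19).

Finally, (20) follows from (19) and **Lemma 1**(c). For $\kappa=0$, use the stated bounds on $\zeta$, and take $\tau\ln2$ through the odd multiples of $\pi$ to attain the upper limit. □

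***Proof of Proposition 5***

If $\lambda=1-2^{-1/m}$, use the cost given by (16). It is symmetric because $H(z)-z/2$ is even. Its averaged protocol satisfies $a(z)=e^{z/\eta}a(-z)$, so every logit equilibrium satisfies detailed balance and is stationary.

Conversely, let $F$ be a symmetric cost with the stated property, and put $a=a_{F,\lambda}$. Symmetry gives $a(z)+a(-z)=1$. Take $U(y)=z\min\{ny,1\}$. The stationarity equation for the density proportional to $e^{U/\eta}$ holds at every point by continuity. At $x=0$ it reads

$$\int_\Omega\Big(a(-U(y))\,e^{U(y)/\eta}-a(U(y))\Big)\mathrm dy=0.$$

Letting $n\to\infty$ gives $a(z)=e^{z/\eta}a(-z)$, so $a(z)=1/(1+e^{-z/\eta})$. By **Proposition 1**, $F$ realizes the GPL dynamic with $\kappa=0$. **Proposition 3** then gives $\lambda=1-2^{-1/m}$. □
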